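# Bounding Overfitting in Adaptive Data Analysis by Resampling One Record

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof of the confidence bound of Anonymous [2018] for answering adaptively chosen linear queries with Gaussian noise. The proof recovers the original constants for every setting of the parameters. It conditions on the answers, resamples one record, and applies the Cauchy–Schwarz inequality once. It needs no information theory, no theorem about differential privacy, no monitor argument, and no concentration inequality for the sample. Along the way, we recover the accompanying bound on mean squared error, and we obtain intervals whose width depends only logarithmically on the failure probability.

## 1 Introduction

An analyst who returns to a dataset usually lets its earlier answers shape the next question. The questions then depend on the data, and confidence intervals designed for fixed questions may fail to cover. Statisticians have long studied this effect in variable selection [Freedman, 1983], and it is one explanation offered for findings that do not replicate [Gelman and Loken, 2014].

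Work in computer science, beginning with Dwork et al. [2015], controls the effect by perturbing the answers. There are three main ways to analyze such mechanisms. The first uses *stability*, together with a "monitor" that selects the worst query [Bassily et al., 2016]. The second bounds the *information* that the answers carry about the dataset [Russo and Zou, 2016, Xu and Raginsky, 2017, Feldman and Steinke, 2018]. The third studies the *posterior* distribution of the data given the answers [Ligett and Shenfeld, 2019, Jung et al., 2020, Shenfeld and Ligett, 2023].

The main theorem of Anonymous [2018] gives explicit simultaneous confidence intervals for the Gaussian mechanism on linear queries. Its proof combines the first two approaches with concentrated differential privacy [Bun and Steinke, 2016]. This paper takes the third point of view and shows that a direct calculation with Gaussian densities is enough.

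### 1.1 Contributions

**Confidence intervals via one resampled record.** We prove the theorem from first principles (Theorem 2.1). The original proof bounds the second moment of an empirical mean, which requires control of all the records jointly. The error of a reported answer, however, is a function of the answers. It is therefore enough to bound the *posterior expectation* of the empirical mean, and by symmetry that is a question about one record. A single elementary lemma settles it for all queries at once.

**Further bounds from the same calculation.** The same lemma gives the mean squared error bound of Anonymous [2018] in two lines (Theorem 2.2). Changing one inequality improves the dependence on the failure probability $\beta$ from $\sqrt{1/\beta}$ to $\sqrt{\ln(4/\beta)}$ (Theorem 2.3).

### 1.2 Preliminaries

The dataset $\boldsymbol X=(X_1,\dots,X_n)$ consists of independent draws from a distribution $\mathcal D$ on $\mathcal X$. A *linear query* is a function $\phi:\mathcal X\to[0,1]$. We write $\phi(\mathcal D)=\mathbb E_{x\sim\mathcal D}[\phi(x)]$ and $\phi(\boldsymbol X)=\frac1n\sum_i\phi(X_i)$.

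In round $j\in[k]$, the analyst chooses $\phi_j$ as a measurable function of its own coins and the earlier answers. The *Gaussian mechanism with parameter $\rho>0$* replies with
$$A_j=\phi_j(\boldsymbol X)+Z_j,\qquad Z_j\sim N(0,\sigma^2),\qquad \sigma^2=\frac1{2\rho n^2}.$$
The data, the coins and $Z_1,\dots,Z_k$ are independent. We write $A=(A_1,\dots,A_k)$, and denote the worst error by
$$W=\max_{j\in[k]}|A_j-\phi_j(\mathcal D)|.$$
The mechanism is *$(\tau,\beta)$-accurate* if $\Pr[W>\tau]\le\beta$ for every distribution and every analyst.

## 2 Confidence Intervals for the Gaussian Mechanism

In this section, we state the main bound and compare its proof with earlier ones. We then give the two further bounds.

**Confidence Bounds from One Record.** Conditioning on the answers splits each error exactly into two terms:
$$A_j-\phi_j(\mathcal D)=\underbrace{\mathbb E[Z_j\mid A]}_{\text{posterior noise}}+\underbrace{\mathbb E[\phi_j(\boldsymbol X)\mid A]-\phi_j(\mathcal D)}_{\text{posterior bias}}.\tag{1}$$
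The first term has Gaussian tails by Jensen's inequality. Resampling one record shows that the largest of the $k$ biases has second moment at most $\rho k/2$. These two facts give the following result, whose second assertion is Theorem 2.1 of Anonymous [2018], where $\rho$ is called $\rho'$.

**Theorem 2.1.** *For all $s,t>0$, the Gaussian mechanism with parameter $\rho$ satisfies*
$$\Pr[W>s+t]\le 2k\,e^{-\rho n^2s^2}+\frac{\rho k}{2t^2}.\tag{2}$$
*Consequently, for $\beta\in(0,1)$, it is $(\tau,\beta)$-accurate whenever*
$$\tau\ge\sqrt{\frac{2}{n\beta}\cdot\min_{\lambda\in[0,1)}\frac{2\rho kn-\ln(1-\lambda)}{\lambda}}\qquad\text{and}\qquad\tau\ge\frac2n\sqrt{\frac{\ln(4k/\beta)}{\rho}}.\tag{3}$$
*In particular, this holds for the pair $(\tau^\star,\rho)$ that minimizes $\tau$ subject to (3).*

The ratio in (3) is read as $+\infty$ at $\lambda=0$. The complete proof is in Appendix A.1.

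**Comparison with Prior Work.** The proof in Anonymous [2018], which also appears in Rogers et al. [2020],[^1] uses the following before its final tail bounds:

1. concentrated differential privacy of the Gaussian mechanism, and its composition theorem;
2. the theorem that concentrated differential privacy bounds mutual information with the whole dataset;
3. the variational formula for KL divergence;
4. subgaussianity of empirical means;
5. a bound on the moment generating function of a squared subgaussian variable;
6. the monitor, together with the data processing inequality.

Identity (1) and Lemma A.1 replace all six. Bassily et al. [2016] give a shorter stability argument for the *expected* worst error. Through Markov's inequality it yields a width proportional to $1/\beta$, which falls short of (3).

The simplest earlier proof of a high-probability bound that we know is that of Jung et al. [2020]. The idea of splitting the error at the posterior mean, which removes the monitor, is theirs. They prove one lemma transferring sample accuracy to the posterior. A second lemma bounds the posterior bias under $(\epsilon,\delta)$-differential privacy. For the Gaussian mechanism, they also import item 1 and a conversion to $(\epsilon,\delta)$-privacy, and then tune auxiliary parameters. The resulting width has a different form from (3). In our proof, one use of Jensen's inequality replaces their first lemma. Lemma A.1 replaces their second lemma and all the imported results, and it gives the constants in (3) with no tuning.

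Our other ingredients also have precedents. Ligett and Shenfeld [2019] define stability through the posterior of one record, and Bu et al. [2020] bound expected generalization error by the information about individual records. Shenfeld and Ligett [2023] express the posterior bias as a covariance between the query and a Bayes factor, and apply Cauchy–Schwarz. Our equation (4) is a form of their identity. They go on to develop a new stability notion and composition theorem in order to obtain variance-dependent bounds.

Resampling a record is standard in stability arguments [Bousquet and Elisseeff, 2002]. The factorization in (5) is the one behind Le Cam's inequality between total variation and Hellinger distance [Tsybakov, 2009, Section 2.4]. Hellinger distance appears in other generalization bounds [Esposito et al., 2019, Wang and Mao, 2024], and (6) is the order-$1/2$ analogue of the usual Rényi composition calculation [Bun and Steinke, 2016]. Our contribution is to apply Le Cam's step *separately for each answer vector*, and to square before averaging over answers. This gives exactly the second moment that (3) requires.

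**Bounds for Mean Squared Error.** The same decomposition bounds the second moment of the worst error.

**Theorem 2.2.** *The Gaussian mechanism with parameter $\rho$ satisfies*
$$\mathbb E[W^2]\le\rho k+2\,\mathbb E\Big[\max_{j\in[k]}Z_j^2\Big].$$

The proof is in Appendix A.2. This implies Theorem 2.2 of Anonymous [2018], which has the larger quantity $\frac1{2n}\min_\lambda\frac{2\rho kn-\ln(1-\lambda)}{\lambda}$ in place of $\rho k$.

**Bounds at High Confidence.** The privacy-based bounds of Bassily et al. [2016] and Jung et al. [2020] depend logarithmically on $1/\beta$. The direct calculation achieves this as well.

**Theorem 2.3.** *For $\beta\in(0,1)$, the Gaussian mechanism with parameter $\rho$ is $(\tau,\beta)$-accurate with*
$$\tau=\frac1n\sqrt{\frac{\ln(4k/\beta)}{\rho}}+\sqrt{\rho k\ln(4/\beta)}+\frac{\rho k}{2}.$$

The proof is in Appendix A.3.

[^1]: Rogers et al. state the width as a sum of two terms. Inequality (2) also gives the additive form, with width $\sqrt{\rho k/\beta}+\frac1n\sqrt{\ln(4k/\beta)/\rho}$. Their arXiv version prints $\frac1{2n}$ as the coefficient of the second term, which appears to be a misprint. For one constant query, $\beta=0.05$ and $\rho\to0$, it would give a 95% interval of radius about $1.48\sigma$ for an $N(0,\sigma^2)$ error.

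## A Omitted Proofs

### A.1 Proof of Theorem 2.1

By conditioning on its coins, we may assume throughout the appendix that the analyst is deterministic. An answer vector $a\in\mathbb R^k$ then determines all the queries, with $\phi_j$ depending only on $a_1,\dots,a_{j-1}$. Let $\gamma$ be the $N(0,\sigma^2)$ density. Given $\boldsymbol X=\boldsymbol x$, the answers have density
$$p_{\boldsymbol x}(a)=\prod_{j=1}^k\gamma\big(a_j-\phi_j(\boldsymbol x)\big),$$
and their marginal density is $m(a)=\mathbb E[p_{\boldsymbol X}(a)]>0$. Write $b_j(a)=\mathbb E[\phi_j(\boldsymbol X)\mid A=a]-\phi_j(\mathcal D)$ for the posterior bias, and let $B=\max_j|b_j(A)|$.

**Lemma A.1.** $\mathbb E[B^2]\le\rho k/2$.

*Proof.* Let $\boldsymbol X'$ be $\boldsymbol X$ with $X_1$ replaced by an independent draw from $\mathcal D$. Fix $a$, and hence the queries. Abbreviate $p=p_{\boldsymbol X}(a)$ and $p'=p_{\boldsymbol X'}(a)$. These are functions of $(\boldsymbol X,\boldsymbol X')$, and both have mean $m=m(a)$. We have
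$$m\,b_j=\mathbb E\big[(\phi_j(\boldsymbol X)-\phi_j(\mathcal D))\,p\big]=\mathbb E\big[(\phi_j(X_1)-\phi_j(\mathcal D))\,p\big]=\mathbb E\big[(\phi_j(X_1)-\tfrac12)(p-p')\big].\tag{4}$$
The first equality is Bayes' rule. The second holds because $p$ is symmetric in the i.i.d. records. The third uses $\mathbb E[p-p']=0$ and $\mathbb E[\phi_j(X_1)p']=\phi_j(\mathcal D)\,m$, which holds because $p'$ is independent of $X_1$.

Since $\mathbb E(\sqrt p+\sqrt{p'})^2\le2\,\mathbb E[p+p']=4m$, Cauchy–Schwarz gives, for every $j$,
$$m\,|b_j|\le\tfrac12\,\mathbb E\Big[\big(\sqrt p+\sqrt{p'}\big)\,\big|\sqrt p-\sqrt{p'}\big|\Big]\le\sqrt{m\;\mathbb E\big(\sqrt p-\sqrt{p'}\big)^2}.\tag{5}$$
The right side does not depend on $j$. Squaring, dividing by $m$ and integrating over $a$ yields
$$\mathbb E[B^2]=\int m\max_jb_j^2\,da\le\mathbb E\int\big(\sqrt p-\sqrt{p'}\big)^2da=2-2\,\mathbb E\int\sqrt{pp'}\,da.$$

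Completing the square shows that $\sqrt{\gamma(z-u)\gamma(z-v)}=e^{-(u-v)^2/(8\sigma^2)}\,\gamma\big(z-\frac{u+v}2\big)$. As $|\phi_j(\boldsymbol X)-\phi_j(\boldsymbol X')|\le1/n$ and $1/(8n^2\sigma^2)=\rho/4$, we get
$$\sqrt{pp'}\ge e^{-\rho k/4}\prod_{j=1}^k\gamma\Big(a_j-\frac{\phi_j(\boldsymbol X)+\phi_j(\boldsymbol X')}2\Big).\tag{6}$$
The product has integral $1$, as one sees by integrating in the order $a_k,\dots,a_1$. Hence $\mathbb E[B^2]\le2-2e^{-\rho k/4}\le\rho k/2$. $\square$

*Proof of Theorem 2.1.* In the identity $A_j-\phi_j(\mathcal D)=Z_j+\phi_j(\boldsymbol X)-\phi_j(\mathcal D)$, the left side is a function of $A$. Taking expectations given $A$ therefore proves (1). Thus
$$W\le G+B,\qquad\text{where } G=\max_j\big|\mathbb E[Z_j\mid A]\big|.$$
By Jensen's inequality, $\mathbb E\,e^{\theta\,\mathbb E[Z_j\mid A]}\le\mathbb E\,e^{\theta Z_j}=e^{\theta^2\sigma^2/2}$ for all real $\theta$. Markov's inequality with $\theta=\pm s/\sigma^2$ and a union bound give
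$$\Pr[G>s]\le2k\,e^{-s^2/(2\sigma^2)}=2k\,e^{-\rho n^2s^2}.\tag{7}$$
Lemma A.1 and Markov's inequality give $\Pr[B>t]\le\rho k/(2t^2)$. This proves (2).

Now assume (3). The minimum over $\lambda$ is at least $2\rho kn$, so $(\tau/2)^2\ge\rho k/\beta$. The second constraint says that $\rho n^2(\tau/2)^2\ge\ln(4k/\beta)$. With $s=t=\tau/2$, each term of (2) is therefore at most $\beta/2$. $\square$

### A.2 Proof of Theorem 2.2

Jensen's inequality gives $G^2\le\mathbb E[\max_jZ_j^2\mid A]$. Take expectations in $W^2\le2B^2+2G^2$ and apply Lemma A.1. $\square$

### A.3 Proof of Theorem 2.3

We keep the notation of Appendix A.1 and replace (5). For fixed $a$, put $\ell=\ln(p/p')$, so that
$$|p-p'|=(p+p')\tanh(|\ell|/2)\le\tfrac12(p+p')\,|\ell|.$$
The pairs $(p,p')$ and $(p',p)$ have the same law, so (4) gives $m|b_j|\le\frac12\mathbb E|p-p'|\le\frac12\mathbb E\big[p\,|\ell|\big]$. By Bayes' rule, this says that
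$$B\le\tfrac12\,\mathbb E\big[\,|L|\;\big|\;A\big],\qquad\text{where }L=\ln\frac{p_{\boldsymbol X}(A)}{p_{\boldsymbol X'}(A)}.$$
Here $A$ is generated from $\boldsymbol X$, and the resampled record is independent of $(\boldsymbol X,Z_1,\dots,Z_k)$.

Let $d_j=\phi_j(\boldsymbol X)-\phi_j(\boldsymbol X')$, so that $d_j^2/(2\sigma^2)\le\rho$. Then
$$L=\sum_{j=1}^k\frac{(Z_j+d_j)^2-Z_j^2}{2\sigma^2},\qquad\text{so}\qquad|L|\le\rho k+|M|\quad\text{with}\quad M=\sum_{j=1}^k\frac{d_jZ_j}{\sigma^2}.$$
Each $d_j$ is determined by $\boldsymbol X,\boldsymbol X',Z_1,\dots,Z_{j-1}$. Integrating out $Z_k,\dots,Z_1$ in turn gives $\mathbb E\,e^{\theta M}\le e^{\theta^2\rho k}$ for all real $\theta$. For $\theta>0$, Jensen's inequality then gives
$$\mathbb E\exp\big(\theta\,\mathbb E[\,|M|\mid A]\big)\le\mathbb E\,e^{\theta|M|}\le2e^{\theta^2\rho k}.$$
By Markov's inequality with $\theta=t/(\rho k)$,
$$\Pr\big[B>\tfrac{\rho k}2+t\big]\le\Pr\big[\mathbb E[\,|M|\mid A]>2t\big]\le2e^{-t^2/(\rho k)}.$$
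This bound equals $\beta/2$ at $t=\sqrt{\rho k\ln(4/\beta)}$, and the bound in (7) equals $\beta/2$ at $s=\frac1n\sqrt{\ln(4k/\beta)/\rho}$. Since $W\le G+B$, the theorem follows. $\square$
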